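# Online Facility Location by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Meyerson's theorem that his online algorithms for metric facility location are constant-competitive in expectation when the demands arrive in uniformly random order. The random order is used only to exchange a demand with the last demand of its optimal cluster. We obtain ratio 6 for uniform facility costs and ratio 16 for nonuniform costs on a finite set of sites known in advance; the original bounds were 8 and 33. The algorithms are unchanged and are not told the number of demands. For uniform costs the sharp ratio is known to be 4, so there the gain is in simplicity alone.

## 1. Introduction

A provider whose customers sign up one at a time must repeatedly choose between building a new server and using a distant one. This is *online facility location*. Demands appear in a metric space, and each must be assigned on arrival to an open facility. We pay for every facility opened and for the distance of every assignment. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha$ times the offline optimum.

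Meyerson [7] introduced the problem and proved that a constant ratio is achievable when an adversary picks the demands but their order is uniformly random. His ratios are 8 for uniform facility costs and 33 for nonuniform costs. His proof cuts each optimal cluster into a near half and a far half. It bounds the near half by Markov's inequality and a waiting-time argument, which runs in many stages when costs are nonuniform. It then charges each far demand to the preceding near one. Gupta and Singla [3] and Lang [6] also treat near and far demands separately.

Kaplan, Naori, and Raz [5] showed that the uniform algorithm has ratio exactly 4. Huang and Jiang [4] streamlined their method, and the shortest version we know is that of Grandoni, Leonardi, and Russo [2, Lemmas 3.2 and 3.3], which gives ratio 6. These proofs randomly discard some openings so that the remaining ones favor demands close to the optimal center. They stop at the first remaining opening, compute its conditional distribution, and apply Chebyshev's sum inequality. With nonuniform costs this bias toward the center can fail, and the analysis in [2] returns to near and far halves. Ratios below 2.42 for uniform costs [4] and 4.27 for nonuniform costs [8] are also known, but for different algorithms that must be told the number of demands.

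Our proof calls a demand near if it is no farther from the optimal center than the *last* demand of its cluster. This radius has three useful properties.

- It is determined by the order, so a bound proved for every fixed order may use it.
- Its expectation is the average distance in the cluster, so Markov's inequality is not needed.
- Exchanging a far demand with the last demand produces a near one and does not alter the past, so far demands need no argument of their own.

No opening is discarded, and no conditional distribution or correlation inequality appears. Section 2 proves the uniform theorem this way, and section 3 applies the same exchange lemma to nonuniform costs. Section 4 recovers the known upper bound for adversarial order. The proofs use no outside results.

The algorithms, the analysis by clusters, and the idea of bounding near demands in every order, class by class when costs differ, are Meyerson's. Comparing the center's distance from the open facilities with a demand's distance from the center follows [4]. The closest precedents for our exchange are the pairing of far with near demands in [2], where either member of a pair comes first with probability one half, and the use of a cluster's *first* demand as an anchor in [4, 8]. To our knowledge, taking the radius from the last demand is new.

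## 2. Uniform Facility Costs

Let $d$ be the metric, with $d(x,\emptyset)=\infty$, and write $x^+=\max\{x,0\}$. There are finitely many demands, and demands at the same point are regarded as distinct. A facility may be opened at any point for cost $f>0$. When a demand arrives at distance $\delta$ from the open facilities, Meyerson's algorithm opens a facility at that demand with probability $\min\{1,\delta/f\}$. It then assigns the demand to the closest open facility.

We use the following notation throughout the paper. Fix a facility $c$ of an optimal solution. The demands it serves form its *cluster*; list them in order of arrival as $v_1,\dots,v_m$. Put $r_t=d(v_t,c)$ and $A=\sum_t r_t$. Let $F_t$ be the set of all facilities open just before $v_t$ arrives, including those opened by other clusters. Let $\gamma_t$ be the facility and service cost paid when $v_t$ arrives. It suffices to compare $E[\sum_t\gamma_t]$ with $A$ plus the cost of $c$, and then sum over clusters.

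In this section we track the quantity
$$X_t=\min\{f,\ d(c,F_t)\}.$$
By the triangle inequality, it is within $r_t$ of $\min\{f,d(v_t,F_t)\}$. We first bound it for the demands within a given radius $\theta$ of the center.

**Lemma 2.1** *For every fixed order and every $\theta\ge 0$,*
$$E\Big[\sum_{t:\,r_t\le\theta}(X_t-r_t-\theta)^+\Big]\le f.$$

**Proof:** For each $t$ with $r_t\le\theta$, consider the event that $X_t>\theta$ and $v_t$ opens a facility. After such an event every later $X_s$ is at most $\theta$, so these events are disjoint. Given $F_t$, the demand $v_t$ opens a facility with probability at least $(X_t-r_t)/f$. Since $(X_t-r_t-\theta)^+$ vanishes unless $X_t>\theta$, the event for $t$ has probability at least $E[(X_t-r_t-\theta)^+]/f$. These probabilities sum to at most one. ■

We now take $\theta=r_m$. This is the only step that uses the random order, and we state it so that it also serves in section 3.

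**Lemma 2.2** *Let $X_t$ be any real-valued function of $F_t$, and let $\beta,B\ge0$. Suppose that for every fixed order and every $\theta\ge0$,*
$$E\Big[\sum_{t:\,r_t\le\theta}\big(X_t-\beta(r_t+\theta)\big)^+\Big]\le B. \tag{1}$$
*Then in uniformly random order, $E[\sum_t X_t]\le 2B+2\beta A$.*

**Proof:** Exchanging $v_t$ and $v_m$ is a bijection on arrival orders that changes nothing before the position of $v_t$. Hence $(X_t,r_t,r_m)$ and $(X_t,r_m,r_t)$ have the same distribution. In particular $E[r_m]=E[r_t]$. The variable $Y_t=(X_t-\beta(r_t+r_m))^+$ is nonnegative and symmetric in $r_t$ and $r_m$, so
$$E[Y_t]\le E[Y_t\mathbf 1_{r_t\le r_m}]+E[Y_t\mathbf 1_{r_m\le r_t}]=2E[Y_t\mathbf 1_{r_t\le r_m}].$$
Once the order is fixed, $r_m$ is a constant and (1) applies with $\theta=r_m$. Averaging over orders gives $E[\sum_tY_t]\le2B$. Now sum the inequality $X_t\le Y_t+\beta(r_t+r_m)$ over $t$ and take expectations. ■

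**Theorem 2.1** *With uniform facility costs and uniformly random order, Meyerson's algorithm is 6-competitive.*

**Proof:** A demand at distance $\delta$ from the open facilities pays $f$ if $\delta\ge f$. Otherwise it pays at most $(\delta/f)f+\delta$ in expectation. Thus
$$E[\gamma_t\mid F_t,v_t]\le2\min\{f,d(v_t,F_t)\}\le2X_t+2r_t.$$
Lemmas 2.1 and 2.2 give $E[\sum_tX_t]\le2f+2A$. The cluster therefore costs at most $4f+6A$ in expectation, against $f+A$ for the optimum. ■

## 3. Nonuniform Facility Costs

Now a finite nonempty set of *sites* is known in advance, each with a positive finite opening cost. Facilities may be opened only at sites, so a point of infinite cost is simply not a site.

Meyerson's algorithm rounds each cost down to a power of two. Let $f_1<\dots<f_L$ be the rounded values, and let $S_j$ be the set of sites of rounded cost at most $f_j$. We refer to the index $j$ as a *class*, and we put $f_0=0$ and $S_0=\emptyset$. The true cost of any site in $S_j$ is at most $2f_j$, and so is the sum $f_1+\dots+f_j$.

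When a demand $v$ arrives and the set $F$ is open, let $\delta_j=d(v,F\cup S_j)$. For each class $j\ge1$ the algorithm tosses a coin that succeeds with probability
$$p_j=\min\Big\{1,\ \frac{\delta_{j-1}-\delta_j}{f_j}\Big\}.$$
On success it opens the site of $S_j$ closest to $v$. Finally it assigns $v$ to the closest open facility. As in [2], we have written out two conventions left implicit in [7]: open facilities count as available in every class, and probabilities are capped at one. For the very first demand, $\delta_0=\infty$ and $p_1=1$.

We keep the cluster notation and let $f^*$ be the true cost of $c$. Below, $\delta_j$ and $p_j$ refer to the arrival of $v_t$. The corresponding distances from the center are $\rho_j=d(c,F_t\cup S_j)$. They satisfy $\delta_j\le\rho_j+r_t$ and $\rho_j\le\delta_j+r_t$. The quantity to track is now
$$X_t=\min_{0\le j\le L}\,(3\rho_j+4f_j).$$
As before, we check that it bounds the cost and that it satisfies (1).

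**Lemma 3.1** $E[\gamma_t\mid F_t,v_t]\le X_t+3r_t$.

**Proof:** Charge coin $i$ the amount $2f_i$ if it succeeds and $\delta_{i-1}-\delta_i$ if it fails. Let $h$ be the highest successful coin, with $h=0$ if there is none. The service cost is at most $\delta_h=\delta_L+\sum_{i>h}(\delta_{i-1}-\delta_i)$, so $\gamma_t$ is at most $\delta_L$ plus the total charge.

Coin $i$ can fail only if $\delta_{i-1}-\delta_i<f_i$, so its charge never exceeds $2f_i$. Its expected charge is also at most $3(\delta_{i-1}-\delta_i)$. For any $j$, use the first bound for $i\le j$ and the second for $i>j$. The expected cost is at most
$$\delta_L+4f_j+3(\delta_j-\delta_L)\le3\rho_j+4f_j+3r_t.\qquad■$$

**Lemma 3.2** *For every fixed order and every $\theta\ge0$,*
$$E\Big[\sum_{t:\,r_t\le\theta}\big(X_t-6(r_t+\theta)\big)^+\Big]\le8f^*.$$

**Proof:** Let $f_k$ be the rounded cost of $c$. Call class $j$ *settled* at time $t$ if $d(c,F_t)\le d(c,S_j)+2\theta$; this implies $\rho_0\le\rho_j+2\theta$. Class $0$ is always settled, and a settled class stays settled. Let $N_t$ be the sum of $p_jf_j$ over the classes $j\le k$ that are unsettled at time $t$.

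If $r_t\le\theta$ and coin $j$ succeeds, the site opened is within $r_t+d(v_t,S_j)\le d(c,S_j)+2\theta$ of $c$, which settles class $j$. So for each $j$, at most one demand with $r_t\le\theta$ finds class $j$ unsettled and succeeds with coin $j$. Weighting these events by $f_j$ and taking expectations gives
$$E\Big[\sum_{t:\,r_t\le\theta}N_t\Big]\le f_1+\dots+f_k\le2f^*.$$

It remains to show that $X_t\le4N_t+6(r_t+\theta)$. Let $j\le k$ be the highest class that is settled or has $p_j=1$. Each class $i$ with $j<i\le k$ is unsettled and has $p_if_i=\delta_{i-1}-\delta_i$. Together these classes contribute $D=\delta_j-\delta_k\ge 0$ to $N_t$. Since $c\in S_k$ we have $\delta_k\le r_t$, and hence $\rho_j\le\delta_j+r_t\le D+2r_t$.

- If $j$ is settled, then $X_t\le3\rho_0\le3D+6r_t+6\theta$, and $N_t\ge D$.
- Otherwise $p_j=1$, so $N_t\ge D+f_j$, and $X_t\le3\rho_j+4f_j\le3D+4f_j+6r_t$.

The inequality holds in both cases. ■

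**Theorem 3.1** *With positive facility costs on a finite set of sites known in advance, and uniformly random order, Meyerson's nonuniform algorithm is 16-competitive.*

**Proof:** By lemma 3.2, we may apply lemma 2.2 with $\beta=6$ and $B=8f^*$. This gives $E[\sum_tX_t]\le16f^*+12A$. By lemma 3.1, which already accounts for the rounding, the cluster costs at most $16f^*+15A$ in expectation. The optimum pays $f^*+A$. ■

## 4. Adversarial Arrival Order

Without a random order the exchange is unavailable, but lemmas 2.1 and 3.2 still hold for every radius. Applying them to geometrically increasing radii, as in Meyerson's $O(\log n)$ analysis, gives the sharper bound due to Fotakis [1].

**Theorem 4.1** *For $n$ demands in any order fixed in advance, the algorithms of sections 2 and 3 are $O(\log n/\log\log n)$-competitive in their respective settings.*

**Proof:** Both algorithms satisfy (1) with $\beta\le6$ and $B\le8f^*$, where $f^*=f$ in the uniform case. Both also satisfy $E[\gamma_t]\le2E[X_t]+3r_t$.

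Fix $\lambda\ge2$ and $K=\lceil\log_\lambda n\rceil$, and consider the radii $\lambda^iA/m$ for $0\le i\le K$. The largest is at least $A$, and hence at least every $r_t$. Assign each $t$ to the smallest of these radii $\theta$ with $r_t\le\theta$, so that $\theta\le A/m+\lambda r_t$. Applying (1) once for each radius gives
$$E\Big[\sum_tX_t\Big]\le(K+1)B+\beta(\lambda+2)A.$$
The choice $\lambda=2+\sqrt{\log n}$ completes the proof. ■

## References

[1] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1), 2008.

[2] F. Grandoni, S. Leonardi, and M. Russo. Metric facility location under batched random order. *arXiv:2611.04920*, 2026.

[3] A. Gupta and S. Singla. Random-order models. In *Beyond the Worst-Case Analysis of Algorithms*, Cambridge University Press, 2021. arXiv:2002.12159.

[4] Y. Huang and S. H.-C. Jiang. The power of arrival times in random-order online facility location. *arXiv:2607.10564*, 2026.

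[5] H. Kaplan, D. Naori, and D. Raz. Almost tight bounds for online facility location in the random-order model. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2023. arXiv:2207.08783.

[6] H. Lang. Online facility location on semi-random streams. *arXiv:1711.09384*, 2017.

[7] A. Meyerson. Online facility location. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001.

[8] B. Peng and Z. G. Tang. Random-order online facility location beyond uniform opening costs. *arXiv:2607.22496*, 2026.
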